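# When Do Dual Projections Pay Off in High Dimension? A Global, Finite-Sample Bias–Variance Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval head can pass queries and documents through one shared rank-$r$ projection or through two separate ones. Sun, Yuan, Huang and Han (2026) proved that two projections have lower risk when the approximation gap exceeds $\sigma^2k/n$, where $k=r(2p-r-1)/2$. Their theorem is a limit in which the dimension $p$ is fixed and the target approaches a positive-semidefinite matrix of rank exactly $r$. We remove these restrictions. For every dimension, rank, sample size and target, we express both risks through the roots of an explicit polynomial, with a finite-sample error bound. Uniformly over targets of rank at most $r$, the error is an $O((\log p/p)^{1/4})$ fraction of $\sigma^2k/n$. The relative error also vanishes in the local limit, so the earlier theorem is a special case. In high dimension the threshold $\sigma^2k/n$ fails in both directions. For $r=o(p)$, the gap decides the comparison when it is below $(11+6\sqrt3)/26\approx0.823$ times, or above $13/4$ times, that threshold, and both constants are optimal. Finally, we construct a selector whose realized loss matches that of the better fit to the same accuracy as the risk formula.

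## 1 Introduction

A dense retriever built on frozen embeddings in $\mathbb R^p$ scores a query against a document through a bilinear form. If both pass through the same rank-$r$ map (*shared*), the form is positive semidefinite (PSD). If they pass through different maps (*dual*), it is an arbitrary matrix of rank at most $r$. The dual family approximates a target better and is harder to estimate.

Sun et al. (2026, Theorem 2 and Corollary 1) located the break-even point under Gaussian noise of entrywise variance $\sigma^2/n$. Dual wins when its gain in squared approximation error exceeds $\sigma^2k/n$, where $k$ is the difference between the dimensions of the two families. Their proof replaces each family by a tangent space, which requires the operator norm of the noise, about $2\sigma\sqrt{p/n}$, to be negligible next to the $r$th eigenvalue of the target. With $p=768$ and $n$ in the tens to thousands, as in their experiments, this is a strong requirement. We ask *where the boundary lies when no linearization is available*.

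We make four contributions. (i) We give a risk formula for both families with an error bound valid for all $p,r,n$ and all targets (Theorem 1). It yields a global boundary that contains the local one (Corollary 1). (ii) For $r=o(p)$ we evaluate the risks in closed form and determine the range of approximation gaps in which either family can win (Theorem 2 and Corollary 2). (iii) We construct a selector that uses only the observation and the noise level, and we bound its post-selection loss (Theorem 3). (iv) We extend the boundary and the selector to the empirical relevance moment of Gaussian embeddings when $r\ll p\ll n$ (also Theorem 3).

**Related Work.** The closest work is Sun et al. (2026). One version of that paper also expands the risk gap under anisotropic and non-Gaussian noise, again locally and at fixed $p,r$. Vu et al. (2020) give small-noise expansions for the truncated SVD.

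For a fixed number of spikes of fixed strength, limiting risks follow from Benaych-Georges and Nadakuditi (2011, 2012); see Gavish and Donoho (2014) and Donoho and Feldman (2022). That special case of Theorem 2 is therefore known. Huang (2018) locates outliers for perturbations of rank $o(p)$. At proportional rank, overlap formulas are available when the signal has a limiting spectral law (Bun et al., 2016; Landau et al., 2023). Mangoubi and Vishnoi (2025) use Dyson Brownian motion to bound truncation error from above. Unbiased risk estimates for spectral estimators are studied by Candès et al. (2013), Mukherjee et al. (2015) and Hansen (2017). We know of no earlier deterministic risk formula that is uniform over ranks and signal strengths, and no earlier determination of the constants in Corollary 2.

Our tools are borrowed. Roots of a polynomial under heat flow follow Dyson's dynamics without noise, and this flow is a finite free convolution (Marcus et al., 2022; Gorin and Marcus, 2020; Hall and Ho, 2022; Nakano et al., 2026). Differentiating an approximation by convexity is Griffiths' argument from statistical mechanics. Our selector is a deterministic analogue of estimating degrees of freedom by perturbing the data (Ye, 1998).

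## 2 Operator geometry and loss

Let $p\ge2$ and $1\le r\le p$. Write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $y^+=\max(y,0)$. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants. The two families in $\mathbb R^{p\times p}$ are
$$\mathcal M_s=\{A=A^\top\succeq0:\operatorname{rank}A\le r\},\qquad \mathcal M_d=\{A:\operatorname{rank}A\le r\}.$$
To each we attach a symmetric matrix, of size $N=p$ and $N=2p$ respectively:
$$\mathcal H_s(Y)=\frac{Y+Y^\top}2,\qquad \mathcal H_d(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
Let $\mathcal P_jY$ be a Frobenius-nearest point to $Y$ in $\mathcal M_j$. Thus $\mathcal P_d$ truncates the SVD, and $\mathcal P_s$ keeps the positive eigenvalues among the top $r$ of $\mathcal H_s(Y)$ (Sun et al., 2026, Theorem 1). With eigenvalues in decreasing order,
$$\Phi_j(Y):=\max_{A\in\mathcal M_j}\{2\langle A,Y\rangle-\|A\|_F^2\}=\|\mathcal P_jY\|_F^2=\langle\mathcal P_jY,Y\rangle=\sum_{i\le r}\big(\lambda_i(\mathcal H_j(Y))^+\big)^2 .$$
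As a maximum of affine functions, $\Phi_j$ is convex, with subgradient $2\mathcal P_jY$.

For a target $M$, the squared approximation error is $\Delta_j=\|M\|_F^2-\Phi_j(M)$, and the *approximation gap* is $\Delta=\Delta_s-\Delta_d\ge0$. If we observe $Y=M+Z$, the loss of family $j$ is
$$L_j:=\|\mathcal P_jY-M\|_F^2=\|M\|_F^2-\Phi_j(M+Z)+2\langle\mathcal P_jY,Z\rangle. \tag{1}$$
The last term is a subgradient at $u=1$ of the convex function $u\mapsto\Phi_j(M+uZ)$. The risk $R_j=\mathbb EL_j$ can therefore be computed from eigenvalues alone.

## 3 The global bias–variance boundary

Let $M\in\mathbb R^{p\times p}$ be arbitrary, let $G$ have independent standard Gaussian entries, and put
$$Y=M+\sqrt t\,G,\qquad t=\frac{\sigma^2}n,\qquad \nu=\sqrt{pt},\qquad k=\frac{r(2p-r-1)}2 .$$
The local threshold is $tk$, and $r\nu^2/4\le tk\le r\nu^2$. Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $M$, with $\theta_{p+1}=0$.

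Fix $j\in\{s,d\}$ and let $a_1\ge\dots\ge a_N$ be the eigenvalues of $\mathcal H_j(M)$. For $\tau>0$, the polynomial
$$q_\tau(z)=\exp\Big(-\frac\tau4\,\partial_z^2\Big)\prod_{i=1}^N(z-a_i) \tag{2}$$
has simple real roots $x_1(\tau)>\dots>x_N(\tau)$ (Lemma 2). Set $x(0)=a$ and define
$$F_j(\tau)=F_j(\tau;M)=\sum_{i\le r}(x_i^+)^2,\qquad\text{so that}\qquad F_j'(\tau)=\sum_{i\le r}\sum_{l\ne i}\frac{x_i^+}{x_i-x_l}.$$
The *effective dimension* of family $j$ is
$$d_j=2F_j'(t)-\frac{F_j(t)-F_j(0)}t+c_jr,\qquad c_s=1,\quad c_d=\tfrac12 .$$
Finally, let $b_j=a_{r+1}^+$ (zero if $r=N$), let $\gamma_j=a_r^+-b_j$ be the spectral gap at the cutoff, and let $\ell_j=\nu+\gamma_j$. The spectral gap may be zero.

**Theorem 1 (Global estimation cost).** *For all $p,r,t$, all $M\in\mathbb R^{p\times p}$ and $j\in\{s,d\}$,*
$$|R_j-\Delta_j-t\,d_j|\le C\,tk\,E_j,\qquad E_j=\Big(1+\frac{b_j}{\ell_j}\Big)\Big(\frac{t\log p}{\ell_j^2}\Big)^{1/4}.$$

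If $\operatorname{rank}M\le r$, then $b_j=0$ and
$$E_j\le\Big(\frac{\log p}{p+n\gamma_j^2/\sigma^2}\Big)^{1/4}.$$
The relative error is thus small as soon as *either* the dimension or the signal-to-noise ratio is large. The rank may be proportional to $p$, and the spikes may be absent, repeated, critical or arbitrarily large.

**Corollary 1 (Global phase boundary).** *Let $k_{\rm eff}=d_d-d_s$. Whenever $|\Delta-tk_{\rm eff}|>Ctk(E_s+E_d)$, Dual has lower risk than Shared if and only if*
$$\Delta>\frac{\sigma^2}n\,k_{\rm eff}.$$

*(i) If $\theta_{r+1}\le\nu$, then $E_s+E_d\le4(\log p/p)^{1/4}$.*

*(ii) Fix $p,r$, let $t\to0$, and let the target converge to a matrix with $\gamma_j>0$. Then $E_j\to0$ and, in terms of the limiting eigenvalues,*
$$d_j\to\binom r2+c_jr+\sum_{i\le r<l}\frac{a_i}{a_i-a_l}. \tag{3}$$
*If the limit is PSD of rank $r$, then $d_s\to pr-\binom r2$, $d_d\to2pr-r^2$ and $k_{\rm eff}\to k$.*

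The local alternatives of Sun et al. converge to a rank-$r$ PSD matrix, with $\Delta_d=0$ and $n\Delta_s\to\delta^2$, their squared directional signal. Part (ii) therefore returns their two risk limits and their boundary $\delta^2>\sigma^2k$. Appendix B proves Theorem 1 and Corollary 1.

### 3.1 A closed form and a sharp window

Suppose $\operatorname{rank}M\le r$, and let $\eta_i=\lambda_i(\mathcal H_s(M))^+$. Then $\eta_i\le\theta_i$ and $\Delta=\sum_{i\le r}(\theta_i^2-\eta_i^2)$. Define $v(y)=\min\{4+y,\,2+3/y\}$ for $y>0$, and $v(0)=4$.

**Theorem 2 (Sublinear rank).** *For all $p,r,t$ and all $M$ of rank at most $r$,*
$$R_d=\nu^2\sum_{i\le r}v\Big(\frac{\theta_i^2}{\nu^2}\Big)+O\big(tk\,(r/p)^{1/8}\big),\qquad
R_s=\Delta+\frac{\nu^2}2\sum_{i\le r}v\Big(\frac{2\eta_i^2}{\nu^2}\Big)+O\big(tk\,(r/p)^{1/8}\big).$$

Symmetrization halves the off-diagonal noise variance, so the two families detect a spike at different strengths. The cost of a spike peaks at its detection threshold. As a result, the extra cost of Dual can lie on either side of $tk$.

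**Corollary 2 (Sharp window).** *Let $c_*=(11+6\sqrt3)/26$. For all $M$ of rank at most $r$,*
$$\Delta-\frac{13}4tk-Ctk\,(r/p)^{1/8}\ \le\ R_s-R_d\ \le\ \frac{\Delta}{c_*}-tk+Ctk\,(r/p)^{1/8}.$$
*Hence, if $r/p\to0$ and $\Delta/(tk)\to c$, Shared eventually wins when $c<c_*$, and Dual eventually wins when $c>13/4$.*

*Conversely, for every $c\in(c_*,13/4)$ there are a fixed $r$ and two sequences of rank-$r$ targets with $p\to\infty$ and $\Delta/(tk)\to c$, such that $(R_s-R_d)/(tk)$ has a negative limit along one and a positive limit along the other.*

The discrepancy already appears at rank one. For $M=-\theta e_1e_1^\top$ and $p\to\infty$, Theorem 2 places the crossing at $\Delta\sim\sqrt3\,tk$. Appendix C contains the proofs.

### 3.2 A selection rule from the observed spectrum

The effective dimensions depend on the unknown target. We therefore start the flow (2) from the *observed* spectrum and run it for a short time $\varepsilon t$:
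$$\widehat D_j=\frac{F_j(\varepsilon t;Y)-F_j(0;Y)}{\varepsilon t}+c_jr .$$
The selector takes $\widehat\pi=d$ if
$$\widehat\Gamma:=\|\mathcal P_dY\|_F^2-\|\mathcal P_sY\|_F^2-2t(\widehat D_d-\widehat D_s)>0,$$
and $\widehat\pi=s$ otherwise. We analyze it in two models.

* **Gaussian model.** Here $Y=M+\sqrt t\,G$ and $\varepsilon=(\log p/p)^{1/4}$.
* **Relevance-moment model.** Here $Y=n^{-1}\sum_{i\le n}X_iD_i^\top$ with $n\ge p$. The pairs $(X_i,D_i)$ are i.i.d., centered and jointly Gaussian, with covariances $I$ and $2I$ and with $\mathbb EX_iD_i^\top=M$. This describes a whitened query and the difference between its positive document and an independent negative one. We put $t=2/n$ and $\varepsilon^4=\min\{1,\,(r+\log p)/p+p/n\}$.

**Theorem 3 (Realized loss and post-selection regret).** *In either model, for every $M$ of rank at most $r$,*
$$\mathbb E|L_j-\Delta_j-t\,d_j|\le C\varepsilon\,tk\quad(j=s,d),\qquad \mathbb E\big[L_{\widehat\pi}-\min(L_s,L_d)\big]\le C\varepsilon\,tk .$$

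The first bound shows that the boundary governs realized losses. It also transfers the estimates of Theorem 2 and Corollary 2 to the relevance moment, with an extra error $C\varepsilon tk$.

The second bound concerns the estimator that is actually returned, with the same data used for fitting and selection. By comparison, the SURE rule of Sun et al. takes the base point and its tangent spaces as given, and their regret formula concerns the choice between two fixed risks. Appendix D proves Theorem 3.

## 4 Discussion and future directions

In high dimension the approximation gap does not suffice to choose a geometry. Within a window whose endpoints differ by a factor of almost four, the choice depends on where the signal spectrum lies relative to the noise.

Our results assume a known noise level and noise that is isotropic, or nearly so as in the relevance-moment model. They do not cover general anisotropic noise or ranking metrics. The constant $C$ and the exponents $1/4$ and $1/8$ are not optimized, and we report no experiments. Theorem 1 covers proportional rank, but we have not determined the constants that replace $c_*$ and $13/4$ there.

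## 5 Conclusion

The local boundary extends to growing dimensions, arbitrary ranks and nonlocal targets once the parameter count $k$ is replaced by $k_{\rm eff}$. At sublinear rank the crossing lies between $(11+6\sqrt3)/26$ and $13/4$ times the local threshold, and neither constant can be improved. A rule computed from the observed spectrum attains the loss of the better family up to a lower-order term.

# Appendix

We drop the index $j$ when it is fixed. We use the standard bounds $\mathbb E\|G\|^2\le Cp$ and $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\|\Sigma\|^2(m/n+m^2/n^2)$, where $\widehat\Sigma$ is a Gaussian sample covariance in dimension $m$ (Vershynin, 2018, Chapter 4). We also use the inequality $\lambda_i(\mathcal H_s(M))\le\theta_i$ of Fan and Hoffman (1955).

## A Convexity, Heat Flow and Dyson Dynamics

The three lemmas in this section adapt standard arguments, and we claim no novelty for them.

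**Lemma 1 (Differentiating an approximation).** *Let $\psi$ be a possibly random convex function on $[1/2,3/2]$, with a subgradient $\psi'(1)$ at $1$. Let $\bar\psi$ be deterministic and $C^1$, with $\bar\psi(u)-Ku^2$ concave. Suppose $\mathbb E|\psi(u)-\bar\psi(u)|\le K\varepsilon^2$ for all $u$, where $0<\varepsilon\le1$. Then for $h\in[\varepsilon/3,\varepsilon/2]$,*
$$\mathbb E|\psi'(1)-\bar\psi'(1)|+\Big|\frac{\bar\psi(1+h)-\bar\psi(1)}h-\bar\psi'(1)\Big|\le CK\varepsilon .$$

*Proof.* Let $\nabla_\pm$ be the forward and backward difference quotients at $1$ with step $h$. Let $\Xi=h^{-1}\sum_{u\in\{1-h,1,1+h\}}|\psi(u)-\bar\psi(u)|$, so that $\mathbb E\Xi\le9K\varepsilon$. Then
$$\bar\psi'(1)-Kh-\Xi\le\nabla_-\bar\psi-\Xi\le\nabla_-\psi\le\psi'(1)\le\nabla_+\psi\le\nabla_+\bar\psi+\Xi\le\bar\psi'(1)+Kh+\Xi .$$
Both bounds follow by taking expectations. ∎

Write $x(\tau;a)$ for the ordered roots of (2). Let $Q_\tau=e^{-\tau\partial^2/4}z^N$. This is a rescaled Hermite polynomial, whose roots are $\sqrt\tau$ times fixed numbers in $(-\sqrt{2N},\sqrt{2N})$.

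**Lemma 2 (Heat flow).**

*(a) For $\tau>0$ the roots are real and simple, and*
$$\dot x_i=\frac12\sum_{l\ne i}\frac1{x_i-x_l},\qquad \ddot x_i=-\frac12\sum_{l\ne i}\frac1{(x_i-x_l)^3}.$$

*(b) For $\tau,\tau'\ge0$, $\ \|x(\tau;a)-x(\tau';a')\|_\infty\le\|a-a'\|_\infty+\sqrt{2N}\,|\sqrt\tau-\sqrt{\tau'}|$.*

*(c) Replacing one $a_i$ changes the number of roots in any half-line by at most one.*

*Proof.* (a) We have $e^{-\tau\partial^2/4}(z-c)=(z-c-\frac\tau2\partial)e^{-\tau\partial^2/4}$ as operators. If $q$ has $m$ simple real roots and degree $m$, then $z-c-\frac\tau2q'/q$ increases from $-\infty$ to $\infty$ on each of the $m+1$ intervals they determine. Induction gives simple real roots.

Differentiating $q_\tau(x_i)=0$ gives $\dot x_i=q_\tau''(x_i)/(4q_\tau'(x_i))$, which is the first formula. With $x_{il}=x_i-x_l$, it implies
$$\dot x_i-\dot x_l=\frac1{x_{il}}-\frac12\sum_{m\ne i,l}\frac{x_{il}}{x_{im}x_{lm}}.$$
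Insert this in $\ddot x_i=-\frac12\sum_{l\ne i}(\dot x_i-\dot x_l)/x_{il}^2$. The terms $1/(x_{il}x_{im}x_{lm})$ are antisymmetric in $(l,m)$ and cancel, which leaves the second formula.

(b), (c) On polynomials of degree at most $N$, define
$$f\boxplus g=\frac1{N!}\sum_{m=0}^Nf^{(m)}(z)\,g^{(N-m)}(0).$$
This operation is symmetric and bilinear, commutes with translation and differentiation of either factor, and preserves real-rootedness (Walsh, 1922; Marcus et al., 2022). Since $f\boxplus z^N=f$, we have $q_\tau=q_0\boxplus Q_\tau$.

We recall why $\boxplus$ is monotone in the roots (see also Fujie, 2025). Let $\tilde f$ and $g$ be monic and real-rooted, of degrees $N-1$ and $N$. Then $[(z-c)\tilde f]\boxplus g=A-cB$, where $A$ and $B$ are monic and real-rooted of degrees $N$ and $N-1$. This polynomial is real-rooted for all real $c$, so $A/B$ takes no real value in the upper half-plane. As $A/B\sim z$ at infinity, it maps the upper half-plane into itself. It therefore increases from $-\infty$ to $\infty$ on each real interval determined by its poles.

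Apart from the common roots of $A$ and $B$, which stay fixed, $A-cB$ thus has one root in each such interval, and that root increases with $c$. This proves (c), and shows that the ordered roots of $f\boxplus g$ are monotone in those of each factor. A monotone map that commutes with translations is $1$-Lipschitz in $\ell^\infty$. Applying this to both factors of $q_0\boxplus Q_\tau$ gives (b). ∎

Let $B_\tau$ be a $p\times p$ matrix of independent standard Brownian motions, and let $\lambda(\tau)$ be the ordered spectrum of $\mathcal H_j(M+B_\tau)$. Suppose $\mathcal H_j(M)$ has simple spectrum. Then $\lambda_1,\dots,\lambda_p$ never collide and satisfy the following equations (Dyson, 1962; Bru, 1989, after taking square roots):
$$\begin{aligned}
j=s:\quad& d\lambda_i=dW_i+\frac12\sum_{l\le p,\,l\ne i}\frac{d\tau}{\lambda_i-\lambda_l},\\
j=d:\quad& d\lambda_i=dW_i+\frac12\sum_{l\le p,\,l\ne i}\Big(\frac1{\lambda_i-\lambda_l}+\frac1{\lambda_i+\lambda_l}\Big)d\tau+\mathbf 1_{i=p}\,d\Lambda .
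\end{aligned}\tag{4}$$
Here the $W_i$ are independent standard Brownian motions. The reflection term $\Lambda$ is nondecreasing and grows only when $\lambda_p=0$. For $j=d$, both $\lambda(\tau)$ and $x(\tau)$ are symmetric about zero.

**Lemma 3 (Comparison).** *For every $M$, the error $e(\tau)=\|\lambda(\tau)-x(\tau)\|_\infty$ satisfies $\Pr\{e(\tau)>y\}\le2p\exp(-y^2/(3\tau))$. In particular, $\mathbb Ee(\tau)^2\le C\tau\log p$.*

*Proof.* We use the monotonicity of the drift, as in Cépa and Lépingle (1997). Assume first that the initial spectrum is simple. Put $e_i=\lambda_i-x_i$ and $\phi(y)=\cosh(\alpha y)$, and apply Itô's formula to $\sum_{i\le p}\phi(e_i)$. The second-order term is $\frac{\alpha^2}2\sum_i\phi(e_i)$. Each pair $i<l\le p$ contributes the drift
$$-\frac{(\phi'(e_i)-\phi'(e_l))(e_i-e_l)}{2(\lambda_i-\lambda_l)(x_i-x_l)}\le0 .$$
For $j=d$ there are three more contributions.

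* Each pair contributes the same expression with all four differences replaced by sums. This is nonpositive because $\phi'$ is odd and increasing.
* The reflection acts only when $e_p=-x_p<0$, so its contribution is nonpositive.
* The root $-x_i$ adds $1/(4x_i)$ to $\dot x_i$, which contributes $-\phi'(e_i)/(4x_i)$. This is nonpositive if $e_i\ge0$. Otherwise $x_i\ge|e_i|$, and the contribution is at most $\frac{\alpha^2}4\phi(e_i)$.

Hence $\exp(-3\alpha^2\tau/4)\sum_i\phi(e_i)$ is a nonnegative local supermartingale, and $\mathbb E\sum_i\phi(e_i)\le p\exp(3\alpha^2\tau/4)$. Fatou's lemma extends this bound to all $M$. Markov's inequality with $\alpha=2y/(3\tau)$ finishes the proof. ∎

## B Proof of the Global Risk Theorem

We apply Lemma 1 to
$$\psi(u)=\mathbb E\Phi_j(M+u\sqrt t\,G)-\Phi_j(M),\qquad \bar\psi(u)=F_j(u^2t)-F_j(0)+c_jr\,u^2t . \tag{5}$$
By (1) and the definition of $d_j$,
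$$R_j-\Delta_j=\psi'(1)-\psi(1),\qquad t\,d_j=\bar\psi'(1)-\bar\psi(1). \tag{6}$$

### B.1 Separating large eigenvalues

Applied directly to squared eigenvalues, Lemma 3 would lose a factor $\|M\|$. We avoid this by splitting the square into a Lipschitz part and a smooth part.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given $b\ge0$ and $w>0$, put $\kappa=1+b/w$ and
$$g(y)=\int_{-\infty}^y2z\,\chi\Big(\frac{z-b-w}w\Big)dz,\qquad f(y)=(y^+)^2-g(y).$$
Then $g=0$ on $(-\infty,b+w]$, $f$ is constant on $[b+2w,\infty)$, and
$$|f'|\le C\kappa w,\qquad |g''|\le C\kappa,\qquad |g'''|\le C\kappa/w .$$
For $y\in\mathbb R^N$ define
$$\mathcal D(y)=\frac12\sum_{i<l}\frac{g'(y_i)-g'(y_l)}{y_i-y_l}.$$
Each quotient is understood as the average of $g''$ between $y_l$ and $y_i$, so $|\mathcal D|\le C\kappa p^2$ always. Suppose all entries of $y$ and $y'$ with index above $r$ are at most $b+w$. Then at most $rN$ pairs contribute, and
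$$|\mathcal D(y)|\le C\kappa rp,\qquad |\mathcal D(y)-\mathcal D(y')|\le C\kappa rp\,\|y-y'\|_\infty/w . \tag{7}$$
Lemma 2(a) gives
$$\frac d{d\tau}\sum_ig(x_i)=\mathcal D(x). \tag{8}$$

For the rest of this appendix section, take
$$b=b_j,\qquad w=\max(8\nu,\gamma_j/3),\qquad \varepsilon_j^4=t\log p/\ell_j^2\le1 .$$
Then $w$ and $\ell_j$ agree up to absolute factors. For $\tau\le4t$, Lemma 2(b) gives
$$\|x(\tau)-a\|_\infty\le4\nu\le w/2 . \tag{9}$$
If $w=\gamma_j/3$, then $a_r=b+3w$.

### B.2 Approximation and semiconcavity

**Lemma 4.** *On $[1/2,3/2]$, we have $|\psi-\bar\psi|\le C\kappa r\nu^2\varepsilon_j^2$ and $|\bar\psi'|\le C\kappa r\nu^2$. Moreover, $\bar\psi(u)-C\kappa r\nu^2u^2$ is concave.*

*Proof.* **Approximation.** By continuity we may assume that $\mathcal H_j(M)$ has simple spectrum. Let $\tau\le4t$. By (9), $g(x_i)=0$ for $i>r$, so
$$\Phi_j(M+B_\tau)-F_j(\tau)=\sum_{i\le r}[f(\lambda_i)-f(x_i)]-\sum_{i>r}g(\lambda_i)+\sum_i[g(\lambda_i)-g(x_i)].$$
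Itô's formula and (4) give
$$\frac d{d\tau}\,\mathbb E\sum_ig(\lambda_i)=\mathbb E\Big[\mathcal D(\lambda)+\sum_iJ(\lambda_i)\Big],\qquad
J(y)=\begin{cases}g''(y)/2,&j=s,\\ g''(y)/2-g'(y)/(4y),&j=d.\end{cases}$$
The correction for $j=d$ removes the pairs $(\lambda_i,-\lambda_i)$, which occur in $\mathcal D$ but not in (4). The reflection contributes nothing because $g'(0)=0$. Note that $|J|\le C\kappa$, that $J=0$ on $(-\infty,b+w]$, and that $J=c_j$ on $[b+2w,\infty)$.

In view of (8), it suffices to show that $\mathbb ET(\tau)\le C\kappa r\nu^2\varepsilon_j^2$ for each $\tau\le4t$, where
$$T=\Big|\sum_{i\le r}[f(\lambda_i)-f(x_i)]\Big|+t\Big|\sum_iJ(\lambda_i)-c_jr\Big|+\sum_{i>r}g(\lambda_i)+t\,|\mathcal D(\lambda)-\mathcal D(x)| .$$

Write $e=e(\tau)$, and first suppose $e\le w/2$. Then $\lambda_i\le b+w$ for $i>r$. The third term vanishes, and by (7) the fourth is at most $C\kappa r\nu^2e/w$. If $w=\gamma_j/3$, then $\lambda_r,x_r\ge b+2w$ and the first two terms vanish. If $w=8\nu$, they total at most $C\kappa r(\nu e+t)$. In both cases
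$$T\le C\kappa r\nu^2(e+\sqrt t)/w .$$
By Lemma 3, the expectation of the right side is at most $C\kappa r\nu^2\varepsilon_j^2$.

Now suppose $e>w/2$. Then $t\le e^2$, and $g(\lambda_i)\le C\kappa e^2$ for $i>r$, so $T\le C\kappa p^2e^2$. Lemma 3 and $p\le w^2/t$ give
$$p^2\,\mathbb E[e^2;\,e>w/2]\le Cp^3w^2\exp\Big(-\frac{w^2}{48t}\Big)\le\frac{Ct^{3/2}}w\le Cr\nu^2\varepsilon_j^2 .$$
This proves the first claim.

**Derivatives.** Let $\tau\in[t/4,9t/4]$. Lemma 2(b) gives $|\dot x_i|\le2\sqrt{p/t}$. By (8),
$$F'=\sum_{i\le r}f'(x_i)\dot x_i+\mathcal D(x).$$
The sum vanishes if $w=\gamma_j/3$, and it is $O(\kappa rp)$ if $w=8\nu$. With (7), this gives $|F'|\le C\kappa rp$ and hence the bound on $\bar\psi'$.

The function $F'=2\sum_{i\le r}x_i^+\dot x_i$ is locally Lipschitz. The weights $\omega_i=x_i^+\mathbf 1_{i\le r}$ are nonincreasing in $i$. By Lemma 2(a), almost everywhere,
$$F''\le2\sum_{i\le r}\dot x_i^2+2\sum_i\omega_i\ddot x_i=2\sum_{i\le r}\dot x_i^2-\sum_{i<l}\frac{\omega_i-\omega_l}{(x_i-x_l)^3}\le\frac{8rp}t .$$
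The singular terms have a favorable sign, which is why no spectral gap is needed. Finally, $\bar\psi''=2tF'+4u^2t^2F''+2c_jrt\le C\kappa r\nu^2$ almost everywhere. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $K=C\kappa r\nu^2$ and $\varepsilon=\varepsilon_j$. By (6) and Lemma 4,
$$|R_j-\Delta_j-td_j|\le C\kappa r\nu^2\varepsilon_j\le Ctk\,E_j. \qquad ∎$$

*Proof of Corollary 1.* Subtracting the two estimates of Theorem 1 gives the boundary. Part (i) follows from $b_j\le\theta_{r+1}$ and $\ell_j\ge\nu$.

In (ii), $\ell_j$ is bounded below and $b_j$ is bounded above, so $E_j\to0$. When $x_r>0$,
$$F_j'(\tau)=\binom r2+\sum_{i\le r<l}\frac{x_i}{x_i-x_l}.$$
By Lemma 2(b), $x(\tau)$ converges to the limiting spectrum uniformly over $\tau\in(0,t]$. Hence $F_j'(t)$ and $(F_j(t)-F_j(0))/t$ have the same limit, and (3) follows.

At a PSD limit of rank $r$, the sum in (3) equals $r(p-r)$ for $j=s$. For $j=d$ it equals
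$$2r(p-r)+\sum_{i,l\le r}\frac{\theta_i}{\theta_i+\theta_l}=2r(p-r)+\frac{r^2}2 .$$
Adding $\binom r2+c_jr$ gives the stated dimensions. ∎

## C Proof of the Closed Form and the Sharp Window

From now on $\operatorname{rank}M\le r$. The Fan–Hoffman inequality for $\pm M$ shows that $\mathcal H_s(M)$ has at most $r$ positive and at most $r$ negative eigenvalues. The same holds for $\mathcal H_d(M)$. Thus $b_j=0$, and Lemma 4 holds with $\kappa=1$ and $\varepsilon_j^4\le\log p/p$. Put
$$M_j=\mathcal P_jM,\qquad \Psi_j(Z)=\Phi_j(M+Z)-\Phi_j(M)-2\langle M_j,Z\rangle .$$

**Lemma 5 (Stability).** *For all $Z,Z'$,*
$$\|\mathcal P_j(M+Z)-M_j\|_F^2\le L_j-\Delta_j\le8r\|Z\|^2,\qquad |\Psi_j(Z)-\Psi_j(Z')|\le8r\max(\|Z\|,\|Z'\|)\,\|Z-Z'\| .$$

*Proof.* Let $A=\mathcal P_j(M+Z)$. We have $M_d=M$, while $M_s$ is the projection of $M$ onto the whole PSD cone, which is convex. In both cases $\|A-M_j\|_F^2\le L_j-\Delta_j$. Since $A$ is at least as close to $M+Z$ as $M_j$ is,
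$$L_j-\Delta_j\le2\langle A-M_j,Z\rangle\le2\sqrt{2r}\,\|A-M_j\|_F\|Z\| .$$
This proves the first claim. The convex function $\Psi_j$ has subgradient $2(A-M_j)$ at $Z$, whose nuclear norm is therefore at most $8r\|Z\|$. This proves the second. ∎

*Proof of Theorem 2.* If $r>p/2$, the claim follows from Lemma 5 and $0\le v\le5$. Assume $r\le p/2$. Then $a_i\ge0$ for $i\le r$, $a_l\le0$ for $l>r$, and at most $2r$ of the $a_i$ are nonzero.

Put $\varrho=(r/p)^{1/4}$ and $m=m(\tau)=\sqrt{N\tau/2}$. For $i\le r$, let $\beta_i=a_i+m^2/a_i$ if $a_i>m$, and $\beta_i=2m$ otherwise. Define
$$U(y)=\frac12\sum_{l>r}\frac1{y-x_l}\quad(y>x_{r+1}),\qquad V(y)=\frac{y-\sqrt{y^2-4m^2}}{2\tau}\quad(y\ge2m).$$
Direct substitution shows that $\dot\beta_i=V(\beta_i)$ in both cases. By Lemma 2(b), $x_l\le2m$ for $l>r$.

**Step 1: the field of the discarded roots.** We claim that
$$|U(y)-V(y)|\le\frac{Cr}{\varrho\,(y-2m)}\qquad\text{for }y\ge2m+\sqrt{r\tau}. \tag{10}$$
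Let $U_0=Q_\tau'/(2Q_\tau)$. The points $\{x_l\}_{l>r}$ and the roots of $Q_\tau$ lie in $(-\infty,2m]$. By Lemma 2(c), their counts in any half-line differ by at most $3r$. Integration by parts gives $|U-U_0|\le3r/(2(y-2m))$.

The Hermite equation $\frac\tau2Q_\tau''-yQ_\tau'+NQ_\tau=0$ can be rewritten as
$$2(V-U_0)(\widetilde V-U_0)=-U_0'>0,\qquad \widetilde V=V+\sqrt{y^2-4m^2}/\tau .$$
For large $y$ we have $U_0<\widetilde V$, and hence $U_0<V$. By continuity, $U_0<V\le m/\tau$ on all of $(2m,\infty)$. Since $-U_0'\le U_0/(y-2m)$,
$$0<V-U_0\le\frac m{2(y-2m)\sqrt{y^2-4m^2}}\le\frac1{4\varrho\,(y-2m)}$$
on the range in (10). This proves the claim.

**Step 2: the retained roots.** Let $z_i=\beta_i+\sqrt{r\tau}$, which is nonincreasing in $i$. Since $V$ is convex and decreasing,
$$0\le V(\beta_i)-V(z_i)\le V(2m)-V(2m+\sqrt{r\tau})\le\varrho\sqrt{p/\tau}.$$
Together with (10) and $\dot z_i=V(\beta_i)+\frac12\sqrt{r/\tau}$, this gives $|U(z_i)-\dot z_i|\le C\varrho\sqrt{p/\tau}$.

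Let $\mathcal E=\sum_{i\le r}(x_i-z_i)^2$. As $U$ is decreasing,
$$\begin{aligned}\dot{\mathcal E}&=\sum_{i<l\le r}\Big(1-\frac{z_i-z_l}{x_i-x_l}\Big)+2\sum_{i\le r}(x_i-z_i)(U(x_i)-\dot z_i)\\
&\le\binom r2+2\sum_{i\le r}(x_i-z_i)(U(z_i)-\dot z_i)\le\frac{\mathcal E}{2\tau}+Crp\varrho^2 .\end{aligned}$$
Both $x_i$ and $\beta_i$ lie within $2m$ of $a_i$, so $\mathcal E/\sqrt\tau\to0$ as $\tau\to0$. Integrating $(\mathcal E/\sqrt\tau)'\le Crp\varrho^2/\sqrt\tau$ gives $\mathcal E\le Crp\varrho^2\tau$. By Cauchy–Schwarz,
$$\sum_{i\le r}|x_i-\beta_i|\le Cr\nu\varrho\qquad(\tau\le4t). \tag{11}$$

**Step 3: squares.** Use the splitting of Section B.1 with $b=0$ and $w=8\nu$, and let $\tau\le4t$. By (11), $\sum_{i\le r}|f(x_i)-f(\beta_i)|\le Cr\nu^2\varrho$. Also,
$$\frac d{d\tau}\sum_{i\le r}[g(x_i)-g(\beta_i)]=\frac12\sum_{i<l\le r}\frac{g'(x_i)-g'(x_l)}{x_i-x_l}+\sum_{i\le r}g'(x_i)(U-V)(x_i)+\sum_{i\le r}[(g'V)(x_i)-(g'V)(\beta_i)],$$
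where products with $g'$ are zero below $w$.

The first sum is $O(r^2)$. For $y\ge w$ we have $y-2m\ge y/2\ge\sqrt{r\tau}$, so the second sum is $O(r^2/\varrho)$ by (10). Since $yV(y)=N/(1+\sqrt{1-4m^2/y^2})$, the function $g'V$ is $Cp/\nu$-Lipschitz, so the third sum is $O(rp\varrho)$ by (11). All three are $O(rp\varrho)$. Integrating from $\tau=0$ yields
$$\Big|F_j(\tau)-\sum_{i\le r}\beta_i(\tau)^2\Big|\le Cr\nu^2\varrho .$$

**Step 4: risks.** We have $\varepsilon_j^2+1/p\le C\varrho$. By Lemma 4 and Step 3, the function $\psi$ in (5) is within $Cr\nu^2\varrho$ of $\sum_{i\le r}[\beta_i(u^2t)^2-a_i^2]$. As a function of $m$, each $\beta_i^2$ is $C^1$ with piecewise second derivative at most $16$. Moreover $m(u^2t)=u\,m(t)$ and $m(t)\le\nu$. Lemma 1 with $\varepsilon=\sqrt\varrho$ and (6) now give, at $m=m(t)$,
$$R_j-\Delta_j=\sum_{i\le r}\big[m\,\partial_m(\beta_i^2)-\beta_i^2+a_i^2\big]+O(r\nu^2\sqrt\varrho)=m^2\sum_{i\le r}v(a_i^2/m^2)+O(r\nu^2\sqrt\varrho).$$
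Finally, $m^2=\nu^2/2$ for $j=s$ and $m^2=\nu^2$ for $j=d$. ∎

*Proof of Corollary 2.* Put $y_i=\theta_i^2/\nu^2$ and $z_i=\eta_i^2/\nu^2$. Define
$$\tilde v(z)=\tfrac12v(2z)=\min\Big\{2+z,\ 1+\frac3{4z}\Big\},\qquad \varphi(y,z)=v(y)-\tilde v(z).$$
Up to the error in Theorem 2, $R_s-R_d$ equals $\Delta-\nu^2\sum_i\varphi(y_i,z_i)$. Let $\mu=21-12\sqrt3$, so that $1+\mu=1/c_*$. Since $r\nu^2=tk(1+O(r/p))$, both bounds follow by summing the inequality
$$1-\mu(y-z)\le\varphi(y,z)\le\frac{13}4\qquad(0\le z\le y). \tag{12}$$

For the upper bound in (12), let $\bar y=\max(y,1)$. Then $v(y)\le2+3/\bar y$ and $\tilde v(z)\ge1+3/(4\bar y)$. Hence $\varphi\le1+9/(4\bar y)\le13/4$, with equality at $(1,1)$.

For the lower bound, if $y\le1$ then $\varphi\ge4-5/2>1$. If $y\ge1$, the claim reads $A(z)\le B(y)$, where
$$A(z)=\tilde v(z)-1+\mu z,\qquad B(y)=3/y+\mu y .$$
The convex function $B$ is minimized at $y_*=2+\sqrt3$, and $B(y_*)=12-6\sqrt3=A(1/2)$. The function $A$ increases on $[0,1/2]$. On $[1/2,\infty)$ it is convex and satisfies $A\le B$. Hence $A(z)\le B(y_*)\le B(y)$ for $z\le y_*$, and $A(z)\le B(z)\le B(y)$ for $z>y_*$. This proves (12), with equality on the left at $(y_*,1/2)$.

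**Sharpness.** For unit vectors $u,u'$, the matrix $\theta u(u')^\top$ has $\eta_1=\theta(1+\langle u,u'\rangle)/2$, which takes every value in $[0,\theta]$. Placing such matrices in orthogonal planes realizes any $r$ pairs $0\le z_i\le y_i$ once $p\ge2r$. Reordering the $y_i$ or the $z_i$ does not change $\sum_i\varphi(y_i,z_i)$.

Hold $r$ and the pairs fixed, with $\sum_i(y_i-z_i)=cr$, and let $p\to\infty$. Then $\Delta/(tk)\to c$ and
$$\frac{R_s-R_d}{tk}\to c-\frac1r\sum_i\varphi(y_i,z_i).$$
A pair with $z$ large has $\varphi$ arbitrarily close to $1$, whatever the value of $y-z\ge0$. We use such *large pairs* to bring $\sum_i(y_i-z_i)$ up to $cr$.

* Take $r-1$ pairs $(1,1)$ and one large pair. The average of $\varphi$ tends to $13/4>c$ as $r$ grows.
* Take $\lfloor c_*r/(y_*-1/2)\rfloor$ pairs $(y_*,1/2)$ and let the others be large pairs. As $r$ and the large pairs grow, the average of $\varphi$ tends to $1-\mu c_*=c_*<c$.

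Fixing $r$ and the large pairs sufficiently large gives the two sequences. ∎

## D Proof of the Selection Theorem

*Proof of Theorem 3.* Let $Z=Y-M$. In both models $\log p/p\le\varepsilon^4\le1$.

**Step 1: coupling.** We claim that there is a standard Gaussian matrix $G$ with
$$\mathbb E\|Z-\sqrt t\,G\|^2\le C\nu^2\varepsilon^4 . \tag{13}$$
Only the relevance-moment model needs an argument. The claim is invariant under separate rotations of $X_i$ and $D_i$, so assume that $M$ is supported on its upper-left $r\times r$ block.

Write the $n\times p$ data matrices as $\mathbf X=[\mathbf X_1,\mathbf X_2]$ and $\sqrt2\,[\mathbf D_1,\mathbf D_2]$, where the first blocks have $r$ columns. Then $(\mathbf X_1,\mathbf D_1)$, $\mathbf X_2$ and $\mathbf D_2$ are independent. Put $\widehat\Sigma=\mathbf X^\top\mathbf X/n$, $\widehat\Sigma_1=\mathbf D_1^\top\mathbf D_1/n$ and
$$G_2=(n\widehat\Sigma)^{-1/2}\mathbf X^\top\mathbf D_2,\qquad G_{21}=\mathbf X_2^\top\mathbf D_1(n\widehat\Sigma_1)^{-1/2}.$$
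Both matrices are standard Gaussian. The first is independent of $(\mathbf X,\mathbf D_1)$, and the second is independent of $\mathbf D_1$. Complete them to $G$ with an independent upper-left block.

The last $p-r$ columns of $Z$ equal $\sqrt t\,\widehat\Sigma^{1/2}G_2$, and its lower-left block equals $\sqrt t\,G_{21}\widehat\Sigma_1^{1/2}$. Since $\|\widehat\Sigma^{1/2}-I\|\le\|\widehat\Sigma-I\|$, and likewise for $\widehat\Sigma_1$, these blocks contribute at most $C\nu^2p/n$ to (13). The upper-left blocks of $Z$ and $\sqrt t\,G$ have mean squared norm at most $Cr/n\le C\nu^2r/p$. This proves (13), and hence also $\mathbb E\|Z\|^2\le C\nu^2$.

**Step 2: realized losses.** For $u\in[1/2,3/2]$, the mean of $\Psi_j(u\sqrt t\,G)$ is the function $\psi(u)$ in (5). By the Gaussian Poincaré inequality and Lemma 5, its variance is at most $Ctr\nu^2\le C(r\nu^2\varepsilon^2)^2$. Lemma 4, Lemma 5 and (13) then give
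$$\mathbb E|\Psi_j(uZ)-\bar\psi_j(u)|\le Cr\nu^2\varepsilon^2 .$$
The convex function $u\mapsto\Psi_j(uZ)$ has subgradient $S_j=2\langle\mathcal P_jY-M_j,Z\rangle$ at $u=1$. Lemma 1 yields
$$\mathbb E|S_j-\bar\psi_j'(1)|\le Cr\nu^2\varepsilon . \tag{14}$$
By (1), $L_j=\Delta_j-\Psi_j(Z)+S_j$. With (6), this proves the first bound of the theorem.

**Step 3: the estimated penalty.** Let $\hat x(\tau)$ be the flow started from the spectrum of $\mathcal H_j(Y)$, and put $e=\|\hat x(0)-x(t)\|_\infty$. Weyl's inequality, Lemma 3 and (13) give $\mathbb Ee^2\le C\nu^2\varepsilon^4$. By the semigroup property and Lemma 2(b), $\|\hat x(\tau)-x(t+\tau)\|_\infty\le e$.

Apply Section B.1 pathwise, with $b=0$ and $w=8\nu+e$. For $\tau\le t$, all entries of $\hat x(\tau)$ and $x(t+\tau)$ with index above $r$ are at most $w$. By (7), (8) and the bound on $f'$,
$$\big|[F_j(\varepsilon t;Y)-F_j(0;Y)]-[F_j(t+\varepsilon t;M)-F_j(t;M)]\big|\le Crwe+\frac{Ctrp\,e}w\le Cr(\nu+e)e .$$
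The right side has mean at most $Cr\nu^2\varepsilon^2$.

Define $h\in[\varepsilon/3,\varepsilon/2]$ by $(1+h)^2=1+\varepsilon$. It follows that $2t\widehat D_j$ is within $Cr\nu^2\varepsilon$, in $L^1$, of
$$\frac2{2+h}\cdot\frac{\bar\psi_j(1+h)-\bar\psi_j(1)}h=\bar\psi_j'(1)+O(r\nu^2\varepsilon).$$
The last equality uses Lemmas 1 and 4. Together with (14), this gives
$$\mathbb E|2t\widehat D_j-S_j|\le Cr\nu^2\varepsilon . \tag{15}$$

**Step 4: regret.** Let $\Gamma=L_s-L_d$. By (1),
$$\widehat\Gamma-\Gamma=2\langle M-M_s,Z\rangle+W,\qquad W=(S_d-2t\widehat D_d)-(S_s-2t\widehat D_s).$$
The matrix $M-M_s$ has rank at most $2r$ and Frobenius norm $\sqrt\Delta$. Write $2|\langle M-M_s,Z\rangle|=\sqrt\Delta\,\zeta$, with $\zeta=0$ if $\Delta=0$. By (13),
$$\mathbb E\zeta^2\le8t+16r\,\mathbb E\|Z-\sqrt t\,G\|^2\le Cr\nu^2\varepsilon^4 .$$

Lemma 5 gives $\Delta\le|\Gamma|+8r\|Z\|^2$. If the selector picks the worse fit, the regret is $|\Gamma|$, and
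$$|\Gamma|\le|\widehat\Gamma-\Gamma|\le|W|+\sqrt\Delta\,\zeta\le|W|+\tfrac12|\Gamma|+\tfrac12\zeta^2+\sqrt{8r}\,\|Z\|\,\zeta .$$
Therefore, in all cases,
$$L_{\widehat\pi}-\min(L_s,L_d)\le2|W|+\zeta^2+2\sqrt{8r}\,\|Z\|\,\zeta .$$
By (15) and Cauchy–Schwarz, the expectation of the right side is at most $Cr\nu^2\varepsilon\le C\varepsilon\,tk$. ∎
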